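# One Potential Suffices: A Short Convergence Proof for Minimax Optimization with Orthogonal Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaSGDA and AdaSGDA-VR are single-loop methods with orthogonal updates for nonconvex-strongly-concave minimax optimization. Zhai et al. (2026) give rates of $\mathcal O(T^{-1/4})$ and $\mathcal O(T^{-1/3})$ for them, through long analyses of random stepsizes and of two moments of the dual tracking error. We prove both theorems by one short argument, with the same algorithms, assumptions and schedules. The prescribed stepsizes turn out to be constant. A suitably weighted potential then cancels the dual tracking error, and one scalar recursion controls both momentum estimators. The resulting bound is explicit, holds for every horizon, has no logarithmic term, and reduces the rank dependence from $r$ to $\sqrt r$.

## 1 Introduction

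Adversarial training, robust learning and generative modeling all ask one player to minimize a loss that another player maximizes. Single-loop methods move each player once per iteration. The primal player therefore uses a gradient evaluated at an inexact dual point, and a convergence proof has to account for the resulting bias. The usual remedy is to tune the ratio of the two stepsizes to the condition number.

Zhai et al. [1] avoid this tuning. Their methods, AdaSGDA and AdaSGDA-VR, combine the orthogonalized momentum of Muon [2] with AdaGrad-type stepsizes, and their schedules depend only on the horizon $T$. The analysis is long, however. Random stepsizes call for both first and second moments of the primal gradient error. Each moment needs its own bound on the distance from the dual iterate to the inner maximizer, and these bounds are derived for each algorithm. This leads to the following question:

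> **Can both guarantees be proved at once, without a separate analysis of how well the dual variable tracks its maximizer?**

### 1.1 Main Contribution

We show that they can. Our proof of Theorems 4.5 and 4.6 of [1] is self-contained and rests on three points.

- **The stepsizes are constant.** Under both schedules, the adaptive term never exceeds the stepsize floor. All AdaGrad-type estimates can be omitted.
- **The dual error cancels.** We add the dual gap to the primal function, with a weight proportional to the stepsize ratio. The gain from each dual step then offsets the bias of the simultaneous primal step. The condition number enters through this weight, which the algorithm never uses.
- **One recursion covers both estimators.** With $\delta=1-\beta$, the mean-square errors of plain and variance-reduced momentum both satisfy $v_t\le(1-\delta)v_{t-1}+\mathcal O(\delta^3)$.

**Table 1: Ingredients of the two proofs.**

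| | Zhai et al. [1] | This paper |
|---|---|---|
| Lemmas for the two theorems | nine | three |
| Estimates for random stepsizes | throughout | none |
| Cumulative dual tracking bounds | two per algorithm | none |
| Gradient error bounds | three per algorithm | one, shared |
| Logarithmic remainder | yes | no |
| Rank dependence of the leading term | $r$ | $\sqrt r$ |

### 1.2 Comparisons with Prior Approaches

Table 1 compares our argument with that of [1], the only earlier proof of these theorems that we know. Potentials combining the primal function with the dual gap are established tools [3, 4, 5]. The closest use is by Zhang and Gao [6], who analyze federated descent ascent with normalized and Muon updates. They give the gap a fixed weight and tune the stepsize ratio to the condition number.

Under the schedules of [1], a fixed weight yields a bound that does not tend to zero (Section 4.1). We therefore take the ratio as given and fit the weight to it. Our contribution is this choice, together with the reduction to constant stepsizes and the common treatment of the two estimators. Appendix A credits the remaining standard tools.

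## 2 Preliminaries

### 2.1 Problem Model

The problem is

$$
\min_{X\in\mathbb R^{m_x\times n_x}}\ \max_{Y\in\mathbb R^{m_y\times n_y}}\ f(X,Y):=\mathbb E_\xi[F(X,Y;\xi)],
$$

where $f$ is $L$-smooth and $\mu$-strongly concave in $Y$. Let $Y^*(X)$ be the inner maximizer, and put $\Phi(X)=f(X,Y^*(X))$ and $\lambda=L/\mu$. As in [1], $\Phi_*=\inf\Phi$ is finite. For a fixed initial point, set

$$
\Delta=\Phi(X_0)-\Phi_*,\qquad \Delta_0^Y=\Phi(X_0)-f(X_0,Y_0).
$$

**Notations.** We use the trace inner product and the spectral, Frobenius and nuclear norms. With $r=\max\{\min(m_x,n_x),\min(m_y,n_y)\}$, they satisfy

$$
\|A\|_{\rm op}\le\|A\|_F\le\|A\|_*\le\sqrt r\,\|A\|_F,\qquad |\langle A,B\rangle|\le\|A\|_*\|B\|_{\rm op}.
$$

The letter $Z$ stands for either block, $X$ or $Y$.

### 2.2 Orthogonal Updates

Let $O=\mathrm{Orth}(M)$ be any Frobenius-nearest matrix to $M$ with orthonormal columns, or with orthonormal rows if $M$ is wide. All candidates have spectral norm one and the same Frobenius norm. Hence $O$ maximizes $\langle M,O\rangle$, and the singular value decomposition gives $\langle M,O\rangle=\|M\|_*$. For every matrix $A$, it follows that

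$$
\langle A,O\rangle\ \ge\ \|M\|_*-\|A-M\|_*\ \ge\ \|A\|_*-2\|A-M\|_*. \tag{1}
$$

## 3 Algorithm Description

### 3.1 AdaSGDA and AdaSGDA-VR

Both methods of [1] start from $M_0^Z=0$, $m_0^Z=z_0>0$ and $(X_{-1},Y_{-1})=(X_0,Y_0)$, and use a clamping constant $\gamma>0$. Iteration $t=0,\dots,T-1$ has four steps.

1. For each block, draw a mini-batch $\xi_t^Z$ of size $b_t$ and compute $G_t^Z=\nabla_ZF(X_t,Y_t;\xi_t^Z)$. AdaSGDA-VR also computes $\widetilde G_t^Z=\nabla_ZF(X_{t-1},Y_{t-1};\xi_t^Z)$.

2. Update the momentum:
$$
M_{t+1}^Z=\beta M_t^Z+(1-\beta)G_t^Z+\begin{cases}0&\text{(AdaSGDA)},\\ \beta(G_t^Z-\widetilde G_t^Z)&\text{(AdaSGDA-VR)}.\end{cases}
$$

3. With $u_t^Z=\min\{\|G_t^Z\|_F,\gamma\}$ and $(m_{t+1}^Z)^2=(m_t^Z)^2+(u_t^Z)^2$, set
$$
\alpha_{t+1}^X=\max\Big\{\epsilon_X,\frac{\eta_Xu_t^X}{\max\{m_{t+1}^X,m_{t+1}^Y\}}\Big\},\qquad
\alpha_{t+1}^Y=\max\Big\{\epsilon_Y,\frac{\eta_Yu_t^Y}{m_{t+1}^Y}\Big\}.
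$$

4. With $O_{t+1}^Z=\mathrm{Orth}(M_{t+1}^Z)$, set
$$
X_{t+1}=X_t-\alpha_{t+1}^XO_{t+1}^X,\qquad Y_{t+1}=Y_t+\alpha_{t+1}^YO_{t+1}^Y.
$$

### 3.2 The Prescribed Schedules

For any fixed $q\ge0$, the theorems of [1] use the following parameters.

| | $\delta:=1-\beta$ | $\epsilon_X$ | $\epsilon_Y$ | $\eta_X$ | $\eta_Y$ | $b_t$ for $t\ge1$ |
|---|---|---|---|---|---|---|
| AdaSGDA | $T^{-1/4}$ | $T^{-3/4}$ | $T^{-1/2}$ | $T^{-7/8-q}$ | $T^{-5/8-q}$ | $\ge T^{1/4}$ |
| AdaSGDA-VR | $T^{-1/3}$ | $T^{-2/3}$ | $T^{-1/3}$ | $T^{-2/3-q}$ | $T^{-1/2-q}$ | $\ge T^{1/3}$ |

In both rows $\eta_Z\le\epsilon_Z$, and by construction $u_t^Z\le m_{t+1}^Z$. Therefore, on every sample path,

$$
\alpha_{t+1}^X=\epsilon_X,\qquad \alpha_{t+1}^Y=\epsilon_Y. \tag{2}
$$

Both rows also satisfy

$$
\epsilon_X=\delta\epsilon_Y,\qquad \epsilon_Y\le\delta\le1,\qquad T\epsilon_X=1/\delta,\qquad 1/b_t\le\delta\quad(t\ge1). \tag{3}
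$$

## 4 Theoretical Analysis

### 4.1 Technical Challenges

After (2), only the coupling between the players remains. Consider the potential $\Phi+c(\Phi-f)$. Its weight $c$ must meet two requirements.

- **It must absorb the primal bias.** The bias costs about $\epsilon_X\lambda\|\nabla_Yf\|_*$ per step, and the dual step gains $c\,\epsilon_Y\|\nabla_Yf\|_*$. So $c$ must be at least of order $\lambda\delta$.
- **It must not amplify the dual noise.** The dual momentum error has order $\delta$ and enters the final bound multiplied by $c\,\epsilon_Y/\epsilon_X=c/\delta$. So a rate of order $\delta$ requires $c=\mathcal O(\delta)$.

The choice $c=3\lambda\delta$ meets both.

### 4.2 Assumptions

We use the assumptions of [1] and the sampling conventions of its proofs. Sample gradients are unbiased, and a mini-batch gradient averages $b_t$ independent samples drawn independently of the past.

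**Assumption 4.1 (Joint smoothness).** For each block and any two points,

$$
\mathbb E_\xi\|\nabla_ZF(X,Y;\xi)-\nabla_ZF(X',Y';\xi)\|_*^2\le L^2\big(\|X-X'\|_{\rm op}^2+\|Y-Y'\|_{\rm op}^2\big).
$$

**Assumption 4.2 (Strong concavity).** For all $X,Y,Y'$,

$$
f(X,Y')\le f(X,Y)+\langle\nabla_Yf(X,Y),Y'-Y\rangle-\tfrac\mu2\|Y'-Y\|_F^2.
$$

**Assumption 4.3 (Stochastic gradients).** For each block and $0\le t<T$, we have $\mathbb E\|G_t^Z-\nabla_Zf(X_t,Y_t)\|_F^2\le\kappa^2/b_t$, and $\|G_t^Z\|_F\le G$ almost surely.

By Jensen's inequality, $\nabla_Zf$ satisfies the Lipschitz bound in Assumption 4.1, and $\|\nabla_Zf(X_t,Y_t)\|_F\le G$ almost surely for $t<T$.

### 4.3 Theoretical Results

**Theorem 4.4.** *Suppose Assumptions 4.1–4.3 hold. Run either algorithm with its schedule from Section 3.2, so that $\delta=T^{-1/4}$ for AdaSGDA and $\delta=T^{-1/3}$ for AdaSGDA-VR. Then, for every $T\ge1$,*

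$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla\Phi(X_t)\|_*\le(\Delta+22K)\,\delta+3\lambda\Delta_0^Y\delta^2,
\qquad K:=\lambda\sqrt r\,(\lambda G+\kappa+L). \tag{4}
$$

The proof is in Appendices B and C.

**Remark 4.5.** The bounds in Theorems 4.5 and 4.6 of [1] both have the form

$$
\mathcal O\Big(\Big[\Delta+\kappa\sqrt r+\frac{GL\sqrt r(1+\lambda)+\kappa L\sqrt r+L^2r}{\mu}\Big]\delta\Big)
$$

plus further nonnegative terms. Since $K=(GL\sqrt r\,\lambda+\kappa L\sqrt r+L^2\sqrt r)/\mu$, Theorem 4.4 implies both. The lower-order term $\lambda\Delta_0^Y\delta^2$ also occurs in both proofs of [1], where the $\mathcal O(\cdot)$ absorbs it.

The next statement is an optional strengthening, proved in Appendix D. It shows that the bounds of [1] hold even if $\mathcal O(\cdot)$ may hide only a numerical constant, uniformly in $T$ and the problem data.

**Proposition 4.6.** *In (4), the term $3\lambda\Delta_0^Y\delta^2$ may be replaced by $2\Delta\delta$.*

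## 5 Conclusions and Limitations

The guarantees for AdaSGDA and AdaSGDA-VR follow from one potential inequality and one scalar recursion. The proof shows that freedom from tuning comes from the normalized updates and the vanishing ratio $\epsilon_X/\epsilon_Y$. Under the prescribed schedules, the accumulators have no effect on the iterates. Moreover, once $3\lambda\delta\le1$, the gradient bound $G$ is used only at $t=0$.

Like the theorems of [1], our result assumes exact orthogonalization, a known horizon and batches that grow with that horizon. The rates count iterations rather than samples. Schedules that activate the adaptive term lie outside those theorems and are not treated here.

## Appendix A. Related Works

**Minimax Optimization.** Lemma B.1 is a spectral-norm version of Danskin's formula and the standard smoothness estimate for $\Phi$ [7, Lemma 4.3]. We prove it because the usual statement is Euclidean. The form of our potential comes from [3, 4], appears with a free weight in [5], and is applied to orthogonal updates in [6].

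**Orthogonal Update Techniques.** Inequality (1) is the matrix form of the basic estimate for normalized momentum [8], and is standard in analyses of Muon such as [9]. The mean-square recursions in Lemma C.2 are also standard. The variance-reduced one is that of STORM [10].

**Adaptive Methods.** A clamped AdaGrad stepsize with a floor appears in AdaGO [11] for minimization. Its schedule has $\eta>\epsilon$ for small $q$, so observation (2) does not apply there. Coupling the accumulators through a maximum goes back to TiAda [12]. Li and Huang [13] obtain parameter-free rates without bounded gradients for a different, Euclidean algorithm.

## Appendix B. Supporting Lemma

**Lemma B.1 (The primal function).** *We have $\lambda\ge1$, the function $\Phi$ is differentiable, and for all $X,X',Y$,*

$$
0\le\Phi(X)-f(X,Y)\le\tfrac1{2\mu}\|\nabla_Yf(X,Y)\|_F^2, \tag{5}
$$

$$
\|\nabla\Phi(X)-\nabla_Xf(X,Y)\|_*\le\lambda\|\nabla_Yf(X,Y)\|_F, \tag{6}
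$$

$$
\|\nabla\Phi(X')-\nabla\Phi(X)\|_*\le2\lambda L\|X'-X\|_{\rm op}. \tag{7}
$$

*Proof.* Maximizing both sides of Assumption 4.2 over $Y'$ gives (5). Adding that assumption to its copy with $Y,Y'$ exchanged, and using Cauchy–Schwarz, gives

$$
\mu\|Y-Y'\|_F\le\|\nabla_Yf(X,Y)-\nabla_Yf(X,Y')\|_F. \tag{8}
$$

In particular, $\mu\le L$.

Fix $X$ and let $\bar Y=Y^*(X)$. Since $\nabla_Yf(X,\bar Y)=0$, we have $\|\nabla_Yf(X',\bar Y)\|_F\le L\|X'-X\|_{\rm op}$. By (5), $\Phi(X')=f(X',\bar Y)+\mathcal O(\|X'-X\|_{\rm op}^2)$. Hence $\nabla\Phi(X)$ exists and equals $\nabla_Xf(X,\bar Y)$.

The left side of (6) is therefore at most $L\|Y-\bar Y\|_F$, and (8) proves (6). Finally, applying (6) at $(X',\bar Y)$ gives

$$
\begin{aligned}
\|\nabla\Phi(X')-\nabla\Phi(X)\|_*&\le\lambda\|\nabla_Yf(X',\bar Y)\|_F+\|\nabla_Xf(X',\bar Y)-\nabla_Xf(X,\bar Y)\|_*\\
&\le(\lambda+1)L\|X'-X\|_{\rm op}.\qquad\blacksquare
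\end{aligned}
$$

## Appendix C. Proof of Theorem 4.4

Write $\Phi_t=\Phi(X_t)$, $f_t=f(X_t,Y_t)$ and $D_t=\Phi_t-f_t\ge0$. Also set

$$
p_t=\nabla\Phi(X_t),\qquad g_t^Z=\nabla_Zf(X_t,Y_t),\qquad E_t^Z=M_{t+1}^Z-g_t^Z.
$$

**Lemma C.1 (One-step bound).** *Suppose $3\lambda\delta\le1$. On every sample path, for all $t<T$ and $w\in[0,3\lambda]$,*

$$
\langle p_t,O_{t+1}^X\rangle+\frac{2w}3\|g_t^Y\|_*
\le\frac{\Phi_t-\Phi_{t+1}+w\delta(D_t-D_{t+1})}{\epsilon_X}+6\lambda\|E_t^Y\|_*+4\lambda L\delta. \tag{9}
$$

*Proof.* By (2), (7) and the smoothness of $f$, integrating the gradients along the step gives

$$
\begin{aligned}
\Phi_t-\Phi_{t+1}&\ge\epsilon_X\langle p_t,O_{t+1}^X\rangle-\lambda L\epsilon_X^2,\\
f_{t+1}-f_t&\ge-\epsilon_X\langle g_t^X,O_{t+1}^X\rangle+\epsilon_Y\langle g_t^Y,O_{t+1}^Y\rangle-\tfrac L2(\epsilon_X+\epsilon_Y)^2.
\end{aligned}
$$

Since $\delta\le1/3$, we have $\frac12(\epsilon_X+\epsilon_Y)^2\le\epsilon_Y^2$. Multiply the first line by $1+w\delta\le2$ and the second by $w\delta$. Adding them and dividing by $\epsilon_X=\delta\epsilon_Y$ shows that the fraction on the right of (9) is at least

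$$
\langle p_t,O_{t+1}^X\rangle+w\delta\langle p_t-g_t^X,O_{t+1}^X\rangle+w\langle g_t^Y,O_{t+1}^Y\rangle-(2\lambda L\epsilon_X+wL\epsilon_Y).
$$

By (6) and $\lambda\delta\le1/3$, the second term is at least $-\frac w3\|g_t^Y\|_*$. By (1), the third is at least $w\|g_t^Y\|_*-6\lambda\|E_t^Y\|_*$. Since $\epsilon_X\le\delta/3$ and $\epsilon_Y\le\delta$, the final bracket is at most $4\lambda L\delta$. $\blacksquare$

**Lemma C.2 (Momentum error).** *For either algorithm and either block,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|E_t^Z\|_*\le\sqrt r\,(G+2\kappa+2L)\,\delta.
$$

*Proof.* Drop the superscript, and put $N_t=G_t-g_t$ and $v_t=\mathbb E\|E_t\|_F^2$. Given the past, $N_t$ has mean zero. Since $E_0=-\beta g_0+\delta N_0$ and $\mathbb E\|N_0\|_F^2\le G^2$, we have $v_0\le(\beta^2+\delta^2)G^2\le G^2$. Now let $t\ge1$, so that $\mathbb E\|\delta N_t\|_F^2\le\kappa^2\delta^3$.

For AdaSGDA,

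$$
E_t=\beta E_{t-1}+\beta(g_{t-1}-g_t)+\delta N_t.
$$

The first two terms are determined by the past, and $\|g_{t-1}-g_t\|_F^2\le2L^2\epsilon_Y^2=2L^2\delta^4$. Convexity gives $\|\beta A+B\|_F^2\le\beta\|A\|_F^2+\|B\|_F^2/\delta$. Hence $v_t\le\beta v_{t-1}+(\kappa^2+2L^2)\delta^3$.

For AdaSGDA-VR,

$$
E_t=\beta E_{t-1}+\beta\big[(G_t-\widetilde G_t)-(g_t-g_{t-1})\big]+\delta N_t.
$$

Given the past, the bracket is an average of $b_t$ independent centered terms. By Assumption 4.1, its mean square is at most $2L^2\epsilon_Y^2/b_t\le2L^2\delta^3$. The last two terms thus have conditional mean zero, and their sum has mean square at most $(2\kappa^2+4L^2)\delta^3$.

In both cases,

$$
v_t\le(1-\delta)v_{t-1}+(2\kappa^2+4L^2)\delta^3.
$$

Summing over $t$ and using $1/(T\delta)=\epsilon_X\le\delta^2$, we obtain

$$
\frac1T\sum_{t=0}^{T-1}v_t\le\frac{v_0}{T\delta}+(2\kappa^2+4L^2)\delta^2\le(G+2\kappa+2L)^2\delta^2.
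$$

The claim follows from $\|\cdot\|_*\le\sqrt r\|\cdot\|_F$ and Jensen's inequality. $\blacksquare$

**Proof of Theorem 4.4.** Let $S=\frac1T\sum_{t=0}^{T-1}\mathbb E\|p_t\|_*$. By (7), the left side of (4) is at most $S+2\lambda L\epsilon_X\le S+2K\delta$. It therefore suffices to show

$$
S\le(\Delta+20K)\delta+3\lambda\Delta_0^Y\delta^2. \tag{10}
$$

If $3\lambda\delta>1$, then (6) gives $\|p_t\|_*\le(\sqrt r+\lambda)G\le2\lambda\sqrt r\,G\le6K\delta$ for $t<T$, which proves (10).

Suppose now that $3\lambda\delta\le1$. By (1) and (6),

$$
\|p_t\|_*\le\langle p_t,O_{t+1}^X\rangle+2\lambda\|g_t^Y\|_*+2\|E_t^X\|_*. \tag{11}
$$

The first two terms on the right are exactly the left side of (9) with $w=3\lambda$. With $V_t=\Phi_t+3\lambda\delta D_t$, this gives

$$
\|p_t\|_*\le\frac{V_t-V_{t+1}}{\epsilon_X}+R_t,\qquad R_t:=2\|E_t^X\|_*+6\lambda\|E_t^Y\|_*+4\lambda L\delta.
$$

Average over $t<T$. Since $V_T\ge\Phi_*$ and $T\epsilon_X=1/\delta$, the telescoping term contributes at most $\delta(\Delta+3\lambda\delta\Delta_0^Y)$. By Lemma C.2,

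$$
\frac1T\sum_{t=0}^{T-1}\mathbb ER_t\le\lambda\sqrt r\,(8G+16\kappa+20L)\,\delta\le20K\delta. \tag{12}
$$

This proves (10), and with it the theorem. $\blacksquare$

## Appendix D. Proof of Proposition 4.6

This appendix is not needed for Theorem 4.4. The case $3\lambda\delta>1$ above did not involve $\Delta_0^Y$, so assume $3\lambda\delta\le1$. We repeat the last argument with a weight that decreases when the dual gap is large.

By (7),

$$
\Phi_*\le\Phi\big(X_0-\mathrm{Orth}(p_0)/\delta\big)\le\Phi_0-\|p_0\|_*/\delta+\lambda L/\delta^2.
$$

Since $\|X_t-X_0\|_{\rm op}\le T\epsilon_X=1/\delta$, a second use of (7) yields

$$
\|p_t\|_*\le\delta\Delta+3\lambda L/\delta. \tag{13}
$$

Define

$$
w(s)=\min\Big\{3\lambda,\frac{9\lambda L}{\delta\sqrt{2\mu s}}\Big\},\qquad w(0)=3\lambda,\qquad W_t=\Phi_t+\delta\int_0^{D_t}w(s)\,ds.
$$

Apply (9) with the weight $w(D_t)$. Because $w(\cdot)$ is nonincreasing, the numerator on the right of (9) is at most $W_t-W_{t+1}$. For the left side there are two cases.

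- If $w(D_t)=3\lambda$, it is at least $\|p_t\|_*-2\|E_t^X\|_*$, by (11).
- Otherwise, (5) and (13) give $\frac23w(D_t)\|g_t^Y\|_*\ge6\lambda L/\delta\ge2\|p_t\|_*-2\delta\Delta$. Since $\langle p_t,O_{t+1}^X\rangle\ge-\|p_t\|_*$, the left side is at least $\|p_t\|_*-2\delta\Delta$.

In both cases,

$$
\|p_t\|_*\le\frac{W_t-W_{t+1}}{\epsilon_X}+R_t+2\delta\Delta.
$$

By (5), $D_0\le G^2/(2\mu)$, so

$$
W_0-W_T\le\Delta+9\lambda L\sqrt{2D_0/\mu}\le\Delta+9\lambda^2G.
$$

Averaging and using the first inequality in (12) gives $S\le(3\Delta+20K)\delta$. Adding $2K\delta$ for the index shift, as before, completes the proof. $\blacksquare$
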